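# Distance Estimation Between Unknown Matrices Using Zero Tests, and an Adaptive Littlewood–Offord Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf A$ and $\mathbf B$ be unknown $n\times n$ binary matrices that differ in $D\ge1$ entries. A query names a real vector and a row or column of one matrix, and reveals only whether the two are orthogonal. Bishnu, Ghosh and Mishra asked how many such queries are needed to estimate $D$. The known bounds were $\Omega(n/\sqrt D)$ and $\widetilde O(n^2/D)$. We show that, for constant accuracy and success probability, the answer is $\Theta\big((n^2/D)^{3/4}\big)$. We also determine the complexity, up to logarithmic factors, for arrays of any fixed dimension $k\ge2$ with entries in $\{0,\dots,\rho-1\}$, when a query tests whether a degree-$d$ polynomial in the entries of an axis-parallel line vanishes.

The lower bounds come from a new inequality for adaptive zero tests. In its simplest case, an algorithm tests affine equations on a uniformly random point of the Boolean cube, and earns $\sqrt s$ for each satisfied equation that has $s$ variables absent from the earlier satisfied equations. We prove that its expected earnings are at most a constant times its expected number of failed tests. As a consequence, for every downward-closed family of permitted supports, a linear program gives the complexity of testing two binary strings for equality with affine zero tests, up to an absolute constant.

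## 1. Introduction

Comparing two large data sets is a basic task, and its cost depends on how the data can be accessed. Bishnu, Ghosh and Mishra [BGM21] studied this dependence for the Hamming distance $D$ between two $n\times n$ matrices. If a query returns the inner product of a row or column with a chosen vector, about $n/\sqrt D$ queries are necessary and sufficient. If it only tells whether the inner product with a $0/1$ vector is zero, about $n^2/D$ queries are needed, which is the cost of sampling entries. Their paper ends by asking what happens when the answer is still zero or nonzero, but the vector may be any real vector.

We answer this question. The answer lies strictly between the two known bounds, and it follows from a general rule: on random binary data, finding a true linear equation in $s$ new variables costs about $\sqrt s$ tests. For a single test this is the Littlewood–Offord bound of Erdős [Erd45]. The difficulty is adaptivity. After many failed tests the input is conditioned to avoid many hyperplanes, its entries are dependent, and Erdős's bound no longer applies. We show that the rule still holds in an amortized form.

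**Notations.** We write $[t]=\{1,\dots,t\}$, and logarithms are to base 2. An *alphabet* is a finite set $\Sigma\subset\mathbb R$ of size $\rho\ge2$. An *array* is a map $[n]^k\to\Sigma$, where $k\ge2$ is fixed. Matrices are the case $k=2$. A *line in direction $t$* is a set of $n$ positions that agree in all coordinates except the $t$-th. For $x\in\Sigma^N$, the point $x^{i\to b}$ is $x$ with its $i$-th coordinate replaced by $b$. Implied constants depend at most on $k$, and a tilde hides polylogarithmic factors. Throughout, $\epsilon\in(0,1/2]$.

### 1.1 Query oracles, problem statements and our results

**Definition 1.1 (Distance and its estimation).** The distance $D$ between arrays $\mathbf A$ and $\mathbf B$ is the number of *mismatches*, that is, positions where they differ. Put $D_+=\max(D,1)$. A randomized algorithm *estimates the distance with $Q(D)$ queries* if, on every pair of arrays, with probability at least $2/3$ it stops within $Q(D)$ queries and outputs a number within $\epsilon D$ of $D$. The algorithm is not given $D$.

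Each query goes to one of the two arrays, and queries may be adaptive. We consider two oracles.

- **Real Decision Inner Product ($\text{Dec-IP}_{\mathbb R}$).** Given a row or column of a matrix and a vector $\mathbf v\in\mathbb R^n$, the oracle tells whether their inner product is zero.
- **Degree-$d$ Zero Test ($\text{Zero}_d$).** Given a line of an array and a real polynomial of degree at most $d$ in the entries of that line, the oracle tells whether the polynomial vanishes. Here $d\ge1$.

The first oracle is the one in the open problem of [BGM21], and it is a special case of $\text{Zero}_1$. Orthogonality tests are also the functionality offered by inner-product predicate encryption [KSW08].

**Remark 1.** If $\Sigma$ contains distinct nonzero numbers $a$ and $b$, the all-$a$ and all-$b$ matrices answer every $\text{Dec-IP}_{\mathbb R}$ query alike. Then no algorithm distinguishes $D=0$ from $D=n^2$. So, up to scaling, $\{0,1\}$ is the only alphabet for which the problem can be solved with this oracle.

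**Our results.** The main result settles that case up to a constant factor for each fixed $\epsilon$.

**Theorem 1.2 (Main result: distance estimation with $\text{Dec-IP}_{\mathbb R}$).** *Let $\mathbf A,\mathbf B\in\{0,1\}^{n\times n}$ both be unknown.*

*(a) Their distance can be estimated with $O\big(\epsilon^{-3}(n^2/D_+)^{3/4}\big)$ $\text{Dec-IP}_{\mathbb R}$ queries.*

*(b) For every $1\le T\le n^2$, distinguishing $D=0$ from $T\le D\le16T$ with probability $2/3$ requires $\Omega\big((n^2/T)^{3/4}\big)$ such queries.*

| Query oracle | Upper bound | Lower bound | Source |
|---|---|---|---|
| Zero test, $\mathbf v\in\{0,1\}^n$ | $\widetilde O(n^2/D)$ | $\Omega(n^2/D)$ | [BGM21] |
| Zero test, $\mathbf v\in\mathbb R^n$, previously | $\widetilde O(n^2/D)$ | $\Omega((n^2/D)^{1/2})$ | [BGM21] |
| **Zero test, $\mathbf v\in\mathbb R^n$** | $O((n^2/D)^{3/4})$ | $\Omega((n^2/D)^{3/4})$ | Theorem 1.2 |
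| Value of the inner product | $\widetilde O((n^2/D)^{1/2})$ | $\Omega((n^2/D)^{1/2})$ | [BGM21] |

*Table 1. Two unknown binary matrices, constant $\epsilon$.*

The obstacle in Remark 1 disappears when tests may have a constant term. We then obtain the dependence on the alphabet size, the degree and the dimension together.

**Theorem 1.3 (Distance estimation with polynomial zero tests).** *Let $\mathbf A,\mathbf B:[n]^k\to\Sigma$ both be unknown.*

*(a) Suppose $\Sigma=\{0,\dots,\rho-1\}$, and put $M=n/D_+^{1/k}$. The distance can be estimated with*
$$\operatorname{poly}(1/\epsilon)\cdot O\Big(\frac\rho d\,M^{k-1/2}+M^{k-1}\log(2M)\log(2d)\Big)$$
*$\text{Zero}_d$ queries.*

*(b) Let $\Sigma$ be any alphabet of size $\rho$, let $1\le T\le n^k$, and put $M=n/T^{1/k}$. Distinguishing $D=0$ from $T\le D\le4^kT$ with probability $2/3$ requires*
$$\Omega\Big(\frac\rho d\,M^{k-1/2}+M^{k-1}\Big)$$
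*$\text{Zero}_d$ queries.*

Both lower bounds follow from an inequality for arbitrary trees of polynomial zero tests (Theorem 4.1). Its linear Boolean case is easy to state. The *support* of an affine equation is the set of variables with nonzero coefficient.

**Theorem 1.4 (Adaptive Littlewood–Offord inequality).** *Let a finite decision tree test real affine equations on a uniformly random $x\in\{0,1\}^N$. Let $S_1,S_2,\dots$ be the supports of the tested equations that $x$ satisfies, in the order tested. Let $F$ be the number of tested equations that $x$ does not satisfy. Then*
$$\mathbb E\sum_j\sqrt{\big|S_j\setminus(S_1\cup\dots\cup S_{j-1})\big|}\ \le\ 51\,\mathbb E F .$$

For one test, this is Erdős's bound up to the constant. It is tight up to the constant, since the weight of any $s$ variables can be found with $O(\sqrt s)$ expected tests by scanning outward from $s/2$.

Theorem 1.4 places no restriction on the supports, so it applies beyond rows and columns. Let $\mathcal F$ be a family of subsets of $[N]$ that is closed under taking subsets. Let $\mathcal X$ be a nonempty family of subsets of $[N]$, each of which meets some member of $\mathcal F$. Define
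$$\tau(\mathcal F,\mathcal X)=\min\Big\{\sum_{S\in\mathcal F}w_S\sqrt{|S|}\ :\ w\ge0,\ \sum_{S\in\mathcal F:\,S\cap X\ne\emptyset}w_S\ge1\ \text{ for all }X\in\mathcal X\Big\}.$$

**Theorem 1.5 (Equality testing for arbitrary supports).** *Let $x,y\in\{0,1\}^N$ be unknown, with the promise that either $x=y$ or their set of mismatches belongs to $\mathcal X$. A query tests, on one of the two strings, a real affine equation whose support lies in $\mathcal F$. The randomized query complexity of deciding whether $x=y$, with error $1/3$, is $\Theta(\tau(\mathcal F,\mathcal X))$. The implied constants are absolute.*

### 1.2 Related work

The model and the question come from [BGM21]. The lower bounds there use set disjointness and hold even if one matrix is known. No argument with the latter feature can prove Theorem 1.2(b), because the problem is then polynomially easier (Remark 2). Ron and Tsur [RT14] study the size of a hidden set under restricted subset queries. Yun [Yun15] studies adaptive hyperplane queries to a uniform point of a vector space over a finite field. Our algorithm uses the idea of charging an edge to an endpoint of low degree, which is standard in sublinear graph algorithms [GR08, ER18]. The program $\tau$ is a weighted form of fractional certificate complexity; see [Aar08].

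The closest work to our lower bounds is recent. Grebennikov [Gre26], presenting an argument that he credits to GPT-6 Pro, shows that the zero set of a degree-$d$ polynomial on $\{0,1\}^N$ has average sensitivity $O(d\sqrt N)$. This had been conjectured in [KKWY26]. The same bound for polynomial threshold functions, the asymptotic Gotsman–Linial conjecture, is proved in [Ope26]. These bounds involve the total number $N$ of variables. For a square matrix, $\sqrt N$ is the length of a row, so they give nothing beyond the trivial bound for row and column tests. Theorem 4.1 instead adds up the contributions of many blocks of variables, each at the scale of its own size, and the blocks may depend on the answers.

The comparison of a rank with a squared Frobenius norm in Lemma 4.3 is a form of the key step of [Gre26], and related linear algebra underlies [Ope26]. Lower bounds through Hilbert functions go back to Smolensky [Smo93]. The weights in Lemma 4.2 are the classical ones for persymmetric Jacobi matrices [dBG78], and the ordering argument in Lemma 4.4 is Edmonds's greedy argument [Edm70]. The new steps are the pointwise bound in Lemma 4.4, with its dependence on $\rho$, and the chain rule over blocks and leaves in Section 4.2.

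**Organization of the paper.** Section 2 gives an estimator that is supplied with a guess for $D$. Section 3 removes the guess and proves part (a) of Theorems 1.2 and 1.3. Section 4 proves the inequality for adaptive zero tests and derives the remaining results. Section 5 states open problems.

## 2. Distance between two arrays with respect to a guess

In this section $\Sigma=\{0,\dots,\rho-1\}$, and $X$ denotes the set of mismatches. Put
$$\varphi(s)=\frac{\rho\sqrt s}{d}+\log(1+s)\log(2d).$$
This function is increasing and concave on $[0,\infty)$, and $\varphi(0)=0$.

**Lemma 2.1 (Estimating the distance with respect to a parameter $T$).** *Let $1/2\le T\le n^k$ and $M=n/T^{1/k}$. There is an algorithm that makes*
$$O\big(\epsilon^{-3}\log(2/\epsilon)\,M^{k-1}\varphi(\epsilon M)\big)$$
*$\text{Zero}_d$ queries in expectation and returns a number $\widehat D_T\ge0$ such that:*

1. *$\mathbb E\widehat D_T\le5D/4$;*
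2. *$|\mathbb E\widehat D_T-D|\le\epsilon D/2$ whenever $T\ge D/4$;*
3. *$\operatorname{Var}\widehat D_T\le\epsilon^2TD/320$.*

*For binary matrices, the same holds with $\text{Dec-IP}_{\mathbb R}$ queries, taking $d=1$ in the bound.*

### 2.1 Technical preliminaries to prove Lemma 2.1

**Lemma 2.2 (Finding a mismatch).** *Let $0<\gamma\le1/2$. There is a procedure $\mathrm{Find}(S)$, for $S$ a subset of a line, that returns an element of $S\cap X$ or the symbol $\bot$. If $S\cap X\ne\emptyset$, it returns $\bot$ with probability at most $\gamma$. It makes $O(\varphi(|S|)\log(1/\gamma))$ $\text{Zero}_d$ queries in expectation. For binary matrices, $\text{Dec-IP}_{\mathbb R}$ queries suffice, taking $d=1$ in the bound.*

*Proof.* Assume $s=|S|\ge1$, since otherwise no query is needed. We describe one attempt, which succeeds with probability at least $1/2$ if $S$ contains a mismatch. The procedure makes $\lceil\log(1/\gamma)\rceil$ independent attempts.

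Choose independent uniform signs $\sigma_e$ for $e\in S$. For $S'\subseteq S$, let $v_{\mathbf A}(S')=\sum_{e\in S'}\sigma_e\mathbf A(e)$, and define $v_{\mathbf B}(S')$ likewise.

To evaluate such an integer $v$, list the candidates $0,1,-1,2,-2,\dots$ and cut the list into batches of size $d$. For each batch in turn, test whether $\prod_c(v-c)=0$, where $c$ ranges over the batch. Then bisect the successful batch. This takes $O(|v|/d+\log(2d))$ queries.

The attempt first evaluates $v_{\mathbf A}(S)$ and $v_{\mathbf B}(S)$, and gives up if they are equal. If $S$ contains a mismatch, they differ with probability at least $1/2$, as one sees by fixing all signs except the sign at one mismatch. When they differ, split $S$ into two halves and evaluate both sums on the first half. This identifies a half on which the sums differ. Continue in that half, with the same signs, until one position remains. That position is a mismatch.

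Fix the tree of halvings before choosing the signs. At depth $j\le\lceil\log s\rceil$ it has at most $2^j$ sets, each of size at most $2s/2^j$. We have $\mathbb E\,v_{\mathbf A}(S')^4\le3\rho^4|S'|^2$. Hence the largest $|v_{\mathbf A}(S')|$ at depth $j$ has expectation at most
$$\big(2^j\cdot3\rho^4(2s/2^j)^2\big)^{1/4}\le2\rho\sqrt s\,2^{-j/4}.$$
The same holds for $\mathbf B$. The attempt evaluates at most one set at each depth. Summing over $j$ gives expected cost $O(\varphi(s))$.

For $\text{Dec-IP}_{\mathbb R}$, first search $S$ for a position $e^*$ with $\mathbf A(e^*)=1$. Bisection with $0/1$ query vectors does this in $O(\log(1+s))$ queries. If there is no such position, every $v_{\mathbf A}(S')$ is zero. Otherwise the test $v_{\mathbf A}(S')=c$ is the homogeneous test $v_{\mathbf A}(S')-c\mathbf A(e^*)=0$ on the same line. Treat $\mathbf B$ in the same way. ∎

Write $L_t(e)$ for the line through position $e$ in direction $t$.

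**Proposition 2.3 (Loomis–Whitney inequality; see [Fin92]).** *For each $t\in[k]$, let $f_t$ be a nonnegative function on the lines in direction $t$. Then*
$$\sum_{e\in[n]^k}\prod_{t=1}^kf_t(L_t(e))\le\prod_{t=1}^k\Big(\sum_Lf_t(L)^{k-1}\Big)^{1/(k-1)}.$$

For matrices, this is an identity.

**Overview of the algorithm.** Tests on large sets are expensive, so the algorithm examines only sparse random subsets of lines. It counts a mismatch when the mismatch is alone in such a subset. Further checks prevent it from being counted in several directions. The mismatches that escape are those whose lines are crowded in every direction, and Proposition 2.3 shows that there are few of them.

### 2.2 Proof of Lemma 2.1

Set
$$p=\frac{\epsilon}{16\,T^{1/k}},\qquad\gamma=\frac{\epsilon}{4k(k+1)},\qquad R=\Big\lceil\frac{400\,n^{k-1}}{\epsilon^2pT}\Big\rceil .$$
A *$p$-sample* of a set keeps each element independently with probability $p$. A *trial in direction $t$* runs as follows.

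1. Choose a uniformly random line in direction $t$, and take a $p$-sample $S$ of it.
2. Let $e=\mathrm{Find}(S)$. If $e=\bot$, return 0.
3. If $\mathrm{Find}(S\setminus\{e\})\ne\bot$, return 0.
4. For each $t'<t$, run $\mathrm{Find}$ on a fresh $p$-sample of $L_{t'}(e)\setminus\{e\}$. If any of these calls returns $\bot$, return 0.
5. Return 1.

The algorithm runs $R$ independent trials in each direction. Its output $\widehat D_T$ is $n^{k-1}/(pR)$ times the number of trials that return 1.

**The expectation.** For $e\in X$, put $\lambda_t(e)=(1-p)^{|X\cap L_t(e)|-1}$. If $\mathrm{Find}$ never missed, a trial in direction $t$ would return 1 with probability
$$\frac p{n^{k-1}}\sum_{e\in X}\lambda_t(e)\prod_{t'<t}\big(1-\lambda_{t'}(e)\big).$$
The sum of these probabilities over $t$ telescopes to $p(D-\Lambda)/n^{k-1}$, where
$$\Lambda=\sum_{e\in X}\prod_{t=1}^k\big(1-\lambda_t(e)\big)\ge0 .$$
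A miss can occur only if $S$ meets $X$, which has probability at most $pD/n^{k-1}$. Given this event, a miss has probability at most $(k+1)\gamma$. Therefore
$$\big|\mathbb E\widehat D_T-(D-\Lambda)\big|\le k(k+1)\gamma D=\epsilon D/4. \tag{1}$$
This proves item 1.

Take $f_t(L)=\min(1,p|X\cap L|)$. Then $1-\lambda_t(e)\le f_t(L_t(e))$ and $\sum_Lf_t(L)^{k-1}\le pD$. If $T\ge D/4$, Proposition 2.3 gives
$$\Lambda\le(pD)^{k/(k-1)}=\Big(\frac\epsilon{16}\Big)^{k/(k-1)}\Big(\frac DT\Big)^{1/(k-1)}D\le\frac{\epsilon D}4 .$$
With (1), this proves item 2.

**The variance.** The trials are independent and take values in $\{0,1\}$. Hence
$$\operatorname{Var}\widehat D_T\le\frac{n^{k-1}}{pR}\,\mathbb E\widehat D_T\le\frac{\epsilon^2T}{400}\cdot\frac{5D}4,$$
which is item 3.

**The query complexity.** A trial calls $\mathrm{Find}$ at most $k+1$ times. Each call is on a subset of a $p$-sample whose expected size is at most $pn\le\epsilon M$. By Lemma 2.2 and the concavity of $\varphi$, a trial has expected cost $O(\varphi(\epsilon M)\log(2/\epsilon))$. Finally, $R=O(\epsilon^{-3}M^{k-1})$. ∎

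## 3. Distance between two arrays without a guess

*Proof of Theorems 1.2(a) and 1.3(a).* Let $T$ run downward through the powers of two in $[1/2,n^k]$. For each $T$, compute $\widehat D_T$. Output the first value with $\widehat D_T\ge T$, and output 0 if there is none.

Suppose $D\ge1$, and let $T^*$ be the guess in $(D/4,D/2]$. For $T\ge2D$, Lemma 2.1 and Chebyshev's inequality give
$$\Pr[\widehat D_T\ge T]\le\frac{TD/320}{(3T/8)^2}=\frac D{45T}.$$
These probabilities sum to at most $1/45$.

At most three guesses satisfy $D/4<T<2D$. For each of them,
$$\Pr\big[|\widehat D_T-D|>\epsilon D\big]\le\frac{\epsilon^2TD/320}{(\epsilon D/2)^2}\le\frac1{40}.$$
So with probability at least $9/10$, none of these events occurs. In that case the algorithm passes every guess $T\ge2D$. It stops no later than $T^*$, because $(1-\epsilon)D\ge T^*$, and its output is within $\epsilon D$ of $D$.

The cost bound in Lemma 2.1 grows at least geometrically as $T$ is halved. Thus all guesses $T\ge T^*$ together have expected cost
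$$O\big(\epsilon^{-3}\log(2/\epsilon)\,M^{k-1}\varphi(\epsilon M)\big),\qquad M=n/D_+^{1/k}. \tag{2}$$
By Markov's inequality, their cost exceeds ten times its expectation with probability at most $1/10$. The algorithm therefore succeeds with probability at least $4/5$.

If $D=0$, every estimate is zero and the output is correct. The expected total cost is again bounded by (2).

Bound (2) proves Theorem 1.3(a). For binary matrices and $d=1$ we have $\varphi(s)=O(\sqrt s)$. Then (2) is $O(\epsilon^{-5/2}\log(2/\epsilon)M^{3/2})$, which proves Theorem 1.2(a). ∎

**Remark 2 (One known matrix).** Suppose the binary matrix $\mathbf A$ is known. Then $\mathrm{Find}$ need not evaluate $v_{\mathbf B}(S')$. It only has to test whether this sum equals the known number $v_{\mathbf A}(S')$, so an attempt costs $O(\log(1+s))$ queries. For constant $\epsilon$, the algorithm then makes $\widetilde O(n/\sqrt{D_+})$ $\text{Dec-IP}_{\mathbb R}$ queries. This matches the lower bound of [BGM21] up to a logarithmic factor. The exponent $3/4$ thus requires both matrices to be unknown.

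## 4. Lower bound results

A *zero-test tree* on $\Sigma^N$ is a finite binary tree whose internal nodes are labelled by real polynomials. An input takes the *yes* branch if the polynomial vanishes on it, and the *no* branch otherwise. Let $C_\ell$ be the set of inputs that reach leaf $\ell$. Let $\Delta(x)$ be the sum of the degrees of the polynomials on the path of $x$ that are answered *no*.

At each leaf $\ell$, fix an ordered partition $(I_1,I_2,\dots)$ of $[N]$ into nonempty blocks. Different leaves may have different partitions. Let $x\in C_\ell$, $i\in I_j$ and $b\in\Sigma\setminus\{x_i\}$. We call the change $(i,b)$ *excluded at $x$* if no point of $C_\ell$ agrees with $x^{i\to b}$ on $I_1\cup\dots\cup I_j$.

**Theorem 4.1 (Excluded changes are paid for by failed tests).** *For every alphabet $\Sigma$ of size $\rho$, there are probability distributions $\nu_1,\nu_2,\dots$ on ordered pairs of distinct letters, with $\nu_s(a,b)=\nu_s(b,a)$, for which the following holds. For every zero-test tree on $\Sigma^N$, every choice of partitions, and uniformly random $x\in\Sigma^N$,*
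$$\mathbb E\Bigg[\sum_j\frac1{\sqrt{|I_j|}}\sum_{\substack{i\in I_j,\ b\ne x_i\\(i,b)\text{ excluded at }x}}\nu_{|I_j|}(x_i,b)\Bigg]\le\frac{101}{\rho^2}\,\mathbb E\,\Delta(x).$$
*The blocks inside the expectation are those of the leaf reached by $x$.*

**Overview of the proof.** Put $\mu=(\rho-1)/2$. Every polynomial basis for the functions on $\Sigma^N$ has average degree at least $\mu N$. We build such a basis leaf by leaf. Separating a leaf from the earlier leaves costs degree $\Delta$. Within a leaf, a block $I_j$ costs degree $\mu|I_j|$, less a saving for each excluded change. On average, the savings cannot exceed $\Delta$.

### 4.1 Technical preliminaries to prove Theorem 4.1

For $a\in\Sigma$, put $\omega(a)=1/\prod_{b\in\Sigma\setminus\{a\}}(a-b)$. Apply Gram–Schmidt in $\mathbb R^\Sigma$, with the standard inner product, to the functions $a\mapsto\sqrt{|\omega(a)|}\,a^j$ for $j=0,\dots,\rho-1$. Call the resulting orthonormal basis $u_0,\dots,u_{\rho-1}$.

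The matrix $(u_j(a))$ is orthogonal. So for each $a\in\Sigma$ we can define a random variable $J_a$ by $\Pr[J_a=j]=u_j(a)^2$.

**Lemma 4.2 (A balanced basis).** *For every $a\in\Sigma$ we have $\mathbb EJ_a=\mu$ and $\operatorname{Var}J_a\le\rho^2/4$. Moreover, $\sum_a\operatorname{Var}J_a\ge\rho^3/16$.*

*Proof.* Lagrange interpolation gives $\sum_a\omega(a)f(a)=0$ for every polynomial $f$ of degree at most $\rho-2$. Let $V_j=\operatorname{span}(u_0,\dots,u_j)$, with $V_{-1}=\{0\}$, and let $\chi=\operatorname{sign}\omega$. The identity says that $\chi V_j$ is orthogonal to $V_{\rho-2-j}$. Comparing dimensions,
$$\chi V_j=\operatorname{span}(u_{\rho-1-j},\dots,u_{\rho-1}).$$
Multiplication by $\chi$ is an isometry, so $\chi u_j=\pm u_{\rho-1-j}$. Hence $J_a$ is symmetric about $\mu$. Its variance is at most $\mu^2\le\rho^2/4$. Finally,
$$\sum_a\operatorname{Var}J_a=\sum_{j=0}^{\rho-1}(j-\mu)^2=\frac{\rho(\rho^2-1)}{12}\ge\frac{\rho^3}{16}.\qquad∎$$

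For $C\subseteq\Sigma^s$, let $h_C(r)$ be the dimension of the space of functions on $C$ given by polynomials of degree at most $r$. This is the Hilbert function of $C$. On $\Sigma^s$, a polynomial can be reduced to one with all individual degrees below $\rho$, without raising its total degree. In particular, every function on $\Sigma^s$ has degree at most $K=s(\rho-1)$.

**Lemma 4.3 (Isoperimetry for the Hilbert function).** *For each $s\ge1$ there is a symmetric probability distribution $\nu_s$ on ordered pairs of distinct letters with the following property. For $C\subseteq\Sigma^s$ and $z\in C$, put*
$$\beta_C(z)=\frac{\rho^2}{101\sqrt s}\sum_{(i,b):\ z^{i\to b}\notin C}\nu_s(z_i,b).$$
*Then every $C\subseteq\Sigma^s$ satisfies*
$$\sum_{r=0}^{K-1}\big(|C|-h_C(r)\big)\le\sum_{z\in C}\big(\mu s-\beta_C(z)\big).$$

*Proof.* **A rank bound.** For $\alpha\in\{0,\dots,\rho-1\}^s$, put $|\alpha|=\sum_i\alpha_i$ and $u_\alpha(z)=\prod_iu_{\alpha_i}(z_i)$. These functions form an orthonormal basis. Define
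$$P_r(z,y)=\sum_{|\alpha|\le r}u_\alpha(z)u_\alpha(y).$$
The matrix $P_r$ is an orthogonal projection. Its range consists of the polynomials of degree at most $r$, multiplied by the positive function $\prod_i\sqrt{|\omega(z_i)|}$.

Let $Q$ be the principal submatrix of $P_r$ indexed by $C$. It is the Gram matrix of the vectors $(u_\alpha(z))_{|\alpha|\le r}$ for $z\in C$, so its rank is $h_C(r)$. Since $2\lambda-\lambda^2\le1$ for every eigenvalue $\lambda$, and $P_r^2=P_r$, we get
$$h_C(r)\ge\operatorname{tr}(2Q-Q^2)=\sum_{z\in C}P_r(z,z)+\sum_{z\in C,\ y\notin C}P_r(z,y)^2 .$$
By Lemma 4.2, every $z$ satisfies
$$\sum_{r=0}^{K-1}\big(1-P_r(z,z)\big)=\sum_\alpha|\alpha|\,u_\alpha(z)^2=\sum_i\mathbb EJ_{z_i}=\mu s .$$
Writing $W(z,y)=\sum_{r=0}^{K-1}P_r(z,y)^2$, we conclude that
$$\sum_{r=0}^{K-1}\big(|C|-h_C(r)\big)\le\mu s|C|-\sum_{z\in C,\ y\notin C}W(z,y). \tag{3}$$

**The weight of a single change.** Define
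$$U_\theta(a,b)=\sum_{j=0}^{\rho-1}u_j(a)u_j(b)e^{\mathrm ij\theta}.$$
This is a symmetric unitary matrix, and $U_0$ is the identity. For $z\ne y$ we have $P_K(z,y)=0$, so
$$(1-e^{\mathrm i\theta})\sum_{r=0}^{K-1}P_r(z,y)e^{\mathrm ir\theta}=\sum_\alpha u_\alpha(z)u_\alpha(y)e^{\mathrm i|\alpha|\theta}=\prod_{i=1}^sU_\theta(z_i,y_i).$$
Parseval's identity and the bound $|1-e^{\mathrm i\theta}|\le|\theta|$ give
$$W(z,y)\ge\frac1{2\pi}\int_{-\pi}^{\pi}\theta^{-2}\prod_{i=1}^s|U_\theta(z_i,y_i)|^2\,d\theta. \tag{4}$$

Let $J_a'$ be an independent copy of $J_a$. Then $|U_\theta(a,a)|^2=\mathbb E\cos(\theta(J_a-J_a'))$. Put $\theta_0=1/(\rho\sqrt s)$. We have $t^2/3\le1-\cos t\le t^2/2$ for $|t|\le1$. So for $|\theta|\le\theta_0$,
$$\tfrac23\theta^2\operatorname{Var}J_a\ \le\ 1-|U_\theta(a,a)|^2\ \le\ \theta^2\operatorname{Var}J_a\ \le\ \frac1{4s}. \tag{5}$$

Suppose $y=z^{i\to b}$, where $z_i=a\ne b$. By (5), the $s-1$ unchanged coordinates contribute a factor of at least $3/4$ to the product in (4) when $|\theta|\le\theta_0$. Hence
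$$W(z,y)\ge\kappa(a,b):=\frac3{8\pi}\int_{-\theta_0}^{\theta_0}\theta^{-2}|U_\theta(a,b)|^2\,d\theta .$$
Unitarity gives $\sum_{b\ne a}|U_\theta(a,b)|^2=1-|U_\theta(a,a)|^2$. By (5) and Lemma 4.2,
$$\sum_{a\ne b}\kappa(a,b)\ge\frac3{8\pi}\cdot2\theta_0\cdot\frac23\cdot\frac{\rho^3}{16}=\frac{\rho^2}{32\pi\sqrt s}\ge\frac{\rho^2}{101\sqrt s}.$$

Let $\nu_s$ be $\kappa$ normalized to have total mass one. It is symmetric, and it depends only on $\Sigma$ and $s$. We now have $\sum_{y\notin C}W(z,y)\ge\beta_C(z)$ for every $z\in C$. The lemma follows from (3). ∎

Lemma 4.3 bounds a sum over a set. A leaf need not project uniformly onto a block, so we need a bound at each point.

Given a linear order $\prec$ on a set $Z\subseteq\Sigma^s$, a *separator* for $z\in Z$ is a polynomial that is nonzero at $z$ and vanishes at all earlier points of $Z$. Let $\delta_\prec(z)\le K$ be the least degree of a separator for $z$.

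**Lemma 4.4 (A random order with separators of low degree).** *For every nonempty $Z\subseteq\Sigma^s$ there is a distribution on linear orders of $Z$ such that*
$$\mathbb E_\prec\,\delta_\prec(z)\le\mu s-\beta_Z(z)\qquad\text{for every }z\in Z .$$

*Proof.* Fix any order. Adding $z$ to the set of its predecessors raises the Hilbert function at $r$ by one if $\delta_\prec(z)\le r$, and leaves it unchanged otherwise. So every initial segment $C$ satisfies $h_C(r)=|\{z\in C:\delta_\prec(z)\le r\}|$. Also $\beta_C\ge\beta_Z$ on $C$. Lemma 4.3 therefore gives
$$\sum_{z\in C}\delta_\prec(z)=\sum_{r=0}^{K-1}\big(|C|-h_C(r)\big)\le\sum_{z\in C}\big(\mu s-\beta_Z(z)\big). \tag{6}$$

Now let $\xi$ be any probability distribution on $Z$, and order $Z$ by nonincreasing $\xi$. Then $\xi$ is a nonnegative combination of indicator functions of initial segments. By (6), this order satisfies
$$\sum_{z\in Z}\xi(z)\big(\delta_\prec(z)-\mu s+\beta_Z(z)\big)\le0 .$$
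The lemma follows from the minimax theorem, applied to the finite game in which one player chooses an order and the other chooses a point. ∎

### 4.2 Proofs of Theorems 4.1 and 1.4

*Proof of Theorem 4.1.* Use the distributions $\nu_s$ of Lemma 4.3, and ignore leaves that no input reaches.

**Ordering the leaves.** At every node, place the leaves of the *yes* subtree before those of the *no* subtree. Let $G_\ell$ be the product of the polynomials answered *no* on the path to $\ell$. It is nonzero throughout $C_\ell$, and its degree is $\Delta(x)$ for $x\in C_\ell$. It vanishes on every earlier leaf. Indeed, where the two paths part, the earlier leaf takes the *yes* branch and $\ell$ takes the *no* branch.

**Ordering within a leaf.** For $x\in C_\ell$, put
$$Z_j(x)=\big\{y|_{I_j}:\ y\in C_\ell,\ y\text{ agrees with }x\text{ on }I_1\cup\dots\cup I_{j-1}\big\}.$$
This set depends only on $\ell$, on $j$, and on the values of $x$ in the earlier blocks. For each such triple, draw one order of the set from Lemma 4.4. Order $C_\ell$ lexicographically, comparing two points at the first block in which they differ.

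Let $g_{x,j}$ be a separator of least degree for $x|_{I_j}$ in $Z_j(x)$. It is a polynomial in the variables of $I_j$. Define
$$f_x=G_\ell\prod_jg_{x,j}.$$
Then $f_x(x)\ne0$. If $y$ lies in an earlier leaf, then $G_\ell(y)=0$. If $y$ precedes $x$ in the same leaf, and $I_j$ is the first block in which they differ, then $g_{x,j}(y)=0$. So the functions $f_x$, for $x\in\Sigma^N$, form a triangular system and are linearly independent.

**Counting degrees.** By independence, the number of $x$ with $\deg f_x\le r$ is at most the dimension of the space of functions of degree at most $r$. That dimension is the number of $\alpha\in\{0,\dots,\rho-1\}^N$ with $|\alpha|\le r$. This holds for every $r$, and the average of $|\alpha|$ is $\mu N$. Hence $\mathbb E_x\deg f_x\ge\mu N$ for every outcome of the random orders.

Average over the orders and apply Lemma 4.4:
$$\mu N\le\mathbb E_x\Big[\Delta(x)+\sum_j\big(\mu|I_j|-\beta_{Z_j(x)}(x|_{I_j})\big)\Big].$$
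Since $\sum_j|I_j|=N$, this says
$$\mathbb E_x\sum_j\beta_{Z_j(x)}(x|_{I_j})\le\mathbb E_x\Delta(x).$$
For $i\in I_j$, the change $(i,b)$ is excluded at $x$ exactly when $(x|_{I_j})^{i\to b}\notin Z_j(x)$. Substituting the definition of $\beta$ proves the theorem. ∎

*Proof of Theorem 1.4.* For $\Sigma=\{0,1\}$, symmetry forces $\nu_s(0,1)=\nu_s(1,0)=1/2$. At each leaf, take as blocks the nonempty sets $S_j\setminus(S_1\cup\dots\cup S_{j-1})$, in order. Put any remaining variables in a last block.

The support $S_j$ lies within its own block and the earlier blocks. Flipping a variable of its own block violates the $j$-th satisfied equation, which holds throughout the leaf. So every such flip is excluded, and a block of this kind with $s$ elements contributes $\sqrt s/2$ to the left side of Theorem 4.1. The right side is at most $(101/4)\,\mathbb EF$. ∎

### 4.3 Proofs of Theorems 1.2(b) and 1.3(b)

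We say that a tree *separates* two inputs if they reach different leaves.

**Observation 4.5 (From two inputs to one tree).** *Let $(x,y)$ be a random pair of inputs. Suppose that a randomized algorithm makes at most $q$ zero tests and, for every pair in the support, accepts $(x,x)$ and rejects $(x,y)$, each with probability at least $2/3$. Then some zero-test tree of depth at most $q$, using the same kind of tests on a single input, separates $x$ and $y$ with probability at least $1/3$.*

*Proof.* Fix the random bits so that the acceptance probabilities on $(x,x)$ and $(x,y)$ differ by at least $1/3$. Form a tree by sending every query of this algorithm to one and the same input. If $x$ and $y$ reach the same leaf, they answer all tests on that path alike. The algorithm then follows that path on both $(x,x)$ and $(x,y)$. ∎

*Proof of Theorem 1.3(b).* **Reduction to one mismatch.** Let $L=\lceil T^{1/k}\rceil$ and $m=\lfloor n/L\rfloor$, so that $m\ge\max(1,M/4)$. Divide $[n]$ into $m$ intervals with lengths between $L$ and $2L$. This divides $[n]^k$ into $N=m^k$ boxes, each containing between $T$ and $4^kT$ positions.

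An array on $[m]^k$ gives an array on $[n]^k$ that is constant on each box. A $\text{Zero}_d$ query to the large array is a $\text{Zero}_d$ query to the small one. So a $q$-query algorithm for the stated problem distinguishes equal arrays on $[m]^k$ from arrays with exactly one mismatch.

**The first term.** Choose $i\in[m]^k$ uniformly and draw $(x_i,y_i)$ from $\nu_m$. At each other position, give $x$ and $y$ a common letter, chosen uniformly and independently. The law of $(x,y)$ is symmetric in $x$ and $y$. A particular pair $(z,z^{i\to b})$ has probability
$$\frac\rho N\cdot\rho^{-N}\nu_m(z_i,b). \tag{7}$$

Take the tree from Observation 4.5. If it separates $x$ and $y$, then at the first test where they part, exactly one of them is answered *yes*. By symmetry, with probability at least $1/6$ they are separated and that one is $x$.

In this event, the test is on a line that contains $i$. Let $t$ be its direction. The tested polynomial vanishes throughout the leaf of $x$, but not at any point that agrees with $y$ on this line. So $(i,y_i)$ is excluded at $x$ for the partition into lines in direction $t$, listed in any fixed order.

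Apply Theorem 4.1 once for each direction, using the corresponding partition at all leaves. Every block has size $m$, and $\Delta\le qd$. By (7),
$$\frac16\le k\cdot\frac\rho N\cdot\sqrt m\cdot\frac{101\,qd}{\rho^2}.$$
Thus $q\ge\rho\,m^{k-1/2}/(606kd)$.

**The second term.** Let $x$ be a constant array, and obtain $y$ by changing a uniformly random position. A tree separates them only if that position lies on one of the at most $q$ lines tested along the path of $x$. Observation 4.5 gives $qm/m^k\ge1/3$, so $q\ge m^{k-1}/3$. ∎

Theorem 1.2(b) is the case $k=2$, $\Sigma=\{0,1\}$ and $d=1$, because every $\text{Dec-IP}_{\mathbb R}$ query is a $\text{Zero}_1$ query.

### 4.4 Proof of Theorem 1.5

Write $\tau=\tau(\mathcal F,\mathcal X)$. The assumptions give $1\le\tau<\infty$.

**Lower bound.** Normalize an optimal solution of the dual linear program. This gives a random $X\in\mathcal X$ with
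$$\Pr[X\cap S\ne\emptyset]\le\sqrt{|S|}/\tau\qquad\text{for all }S\in\mathcal F. \tag{8}$$
Choose $x$ uniformly and independently of $X$. Obtain $y$ by flipping the coordinates in $X$. Given $X$, the law of $(x,y)$ is symmetric.

From a $q$-query algorithm, take the tree of Observation 4.5. As in Section 4.3, with probability at least $1/6$ the two inputs part at an equation that $x$ satisfies and $y$ does not. The support of that equation meets $X$.

Let $S_1,S_2,\dots$ be the supports of the satisfied equations on the path of $x$, and put $I_j=S_j\setminus(S_1\cup\dots\cup S_{j-1})$. These sets belong to $\mathcal F$ and are independent of $X$. By (8) and Theorem 1.4,
$$\frac16\le\Pr\Big[X\cap\bigcup_jI_j\ne\emptyset\Big]\le\frac1\tau\,\mathbb E\sum_j\sqrt{|I_j|}\le\frac{51q}\tau .$$
Hence $q\ge\tau/306$.

**Upper bound.** Take an optimal $w$ with $w_\emptyset=0$, and let $H=\sum_Sw_S\ge1$. Run $\lceil4H\rceil$ independent rounds. In each round, choose $S$ with probability $w_S/H$, choose random signs, and evaluate the signed sums of $x$ and $y$ on $S$ as in Lemma 2.2. Report a difference if the two sums ever disagree.

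If the set of mismatches lies in $\mathcal X$, each round finds a disagreement with probability at least $1/(2H)$. So all rounds fail with probability at most $e^{-2}$. A round on $S$ has expected cost $O(\sqrt{|S|})$, so the expected total cost is at most $c\tau$ for an absolute constant $c$. Stop after $10c\tau$ queries, and report equality if no disagreement has been seen. The error is at most $e^{-2}+1/10<1/3$. ∎

## 5. Conclusion

For two unknown binary matrices and constant accuracy, allowing real vectors in a decision inner product query lowers the cost of distance estimation from about $n^2/D$ to $\Theta((n^2/D)^{3/4})$. Polynomial tests of any bounded degree improve this by at most a constant factor. Both facts rest on Theorem 4.1, which applies to every adaptive tree of zero tests.

We have not determined the optimal dependence on $\epsilon$. Also, Theorem 1.3(b) holds for every finite alphabet, while our matching algorithm uses equally spaced letters.

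**Open problem.** What is the $\text{Zero}_1$ complexity of estimating the distance between two matrices over a fixed alphabet that lies in no arithmetic progression, such as $\{0,1,\sqrt2\}$? For constant $\epsilon$, it lies between $\Omega((n^2/D)^{3/4})$ and $O(n^2/D)$.
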